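# Learning from Stochastic Teachers and Stochastic Compulsive Liars with Predetermined Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning mechanism seeks an unknown point on the line. After each estimate, an environment tells it to move left or right, and this advice is correct with an unknown probability $p$. The environment is a *stochastic teacher* if $p>0.5$ and a *stochastic compulsive liar* if $p<0.5$. Existing schemes that learn from both keep a record of which one they are facing. We ask whether any record is needed. Can a mechanism succeed if each move depends only on the time and on the latest response?

We show that it can. We construct fixed sequences $a_t,b_t$ such that the recursion $x_{t+1}=x_t+a_tY_t+b_t$, driven by the responses $Y_t=\pm1$, has error $o(1/t)$ almost surely, for every target on the real line and every $p\ne0.5$. This remains true if the environment changes sides infinitely often, at sufficiently separated times. We also determine exactly which rates such recursions can attain. A rate $\delta_t$ is attainable almost surely if and only if $\sum\delta_t/\log t=\infty$, and the criterion is the same for a known teacher. For rates in probability, the possibility of a liar changes the criterion from $\sum\delta_t=\infty$ to $\sum\delta_t/\log t=\infty$. Bounds of matching order are given for a finite budget of responses.

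**Keywords:** Stochastic Point Location, Deceptive Environments, Stochastic Approximation, Memoryless Learning.

## 1. Introduction

Imagine a robot that walks along a line in search of a point $\lambda^\star$, guided by an unreliable signal saying "left" or "right". If the signal is correct more often than not, the robot needs no memory. It can obey every signal and shorten its stride according to a timetable. This is the procedure of Robbins and Monro (1951), on which much of parameter learning rests. If the signal is usually wrong, the same procedure drives the robot away from $\lambda^\star$.

Raghunath, Oommen and Kuipers (1997) showed how to learn without being told which case holds. Their CPL–ATS scheme first questions the environment outside the interval known to contain $\lambda^\star$. It stores a verdict, and inverts all later responses if it has found a liar.

Some such verdict seems indispensable, since obeying helps in one environment exactly as much as it hurts in the other. We show that a timetable is nevertheless enough. Our robot performs no test, stores no response, and does not consult its own position when choosing a move. Its almost sure rate of convergence is as good as that of any timetable designed for a known teacher.

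## 2. The Point Location Problem with Predetermined Steps

At step $t$ the mechanism presents an estimate $x_t\in\mathbb R$ and receives $Y_t\in\{-1,+1\}$, where $+1$ means "increase". Put $\Delta_t=x_t-\lambda^\star$ and $\operatorname{sgn}(0)=1$. In the *stationary* environment $E(\lambda^\star,p)$, with $0<p<1$ and $p\ne0.5$,
$$\mathbb E[Y_t\mid\text{past}]=-s\operatorname{sgn}(\Delta_t),\qquad s=2p-1 .$$
Following Raghunath et al., we call it *Informative* if $p>0.5$ and *Deceptive* otherwise. Its *dual* is $E(\lambda^\star,1-p)$.

A *schedule* is a pair of deterministic real sequences $(a_t),(b_t)$. From a fixed starting point $x_1$ it produces
$$x_{t+1}=x_t+a_tY_t+b_t. \tag{1}$$
Since $Y_t$ takes two values, every rule whose move is a function of $t$ and $Y_t$ has this form.

Our lower bounds concern stationary environments, but our scheme handles a larger class. An environment is *admissible* if
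$$\mathbb E[Y_t\mid\text{past}]=\sigma_t\,\bigl(g(x_t)-s\operatorname{sgn}(\Delta_t)\bigr), \tag{2}$$
where:

- $s\neq0$, and $|g(x)-g(y)|\le L|x-y|^\alpha$ for some $L$ and some $\alpha\in(0,1]$;
- the sign $\sigma_t=\pm1$ is determined by the past;
- beyond some fixed time, a change of sign at step $t$ is followed by no other before step $t+(\log t)^2$.

An admissible environment may therefore change sides infinitely often, at times of its own choosing. Its accuracy may also be any Hölder continuous function $p(x)$ with $p(\lambda^\star)\ne0.5$: take $s=2p(\lambda^\star)-1$ and $g(x)=-2(p(x)-p(\lambda^\star))\operatorname{sgn}(x-\lambda^\star)$. For instance, it may lie near $\lambda^\star$ and answer distant test questions honestly.

A *rate* is a positive non-increasing sequence $\delta_t\to0$ such that $t^\beta\delta_t$ is non-decreasing for some $\beta\ge1$. A schedule *attains it almost surely* if $\sup_t|\Delta_t|/\delta_t<\infty$ with probability one. It *attains it in probability* if $\sup_t\Pr(|\Delta_t|>K\delta_t)\to0$ as $K\to\infty$. Logarithms are natural unless a base is shown, and the series $\sum\delta_t/\log t$ starts at $t=2$. Table 1 states our answer.

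| | Teacher only | Teacher and its dual liar |
|---|---|---|
| In probability | $\sum\delta_t=\infty$ (Theorem 4) | $\sum\delta_t/\log t=\infty$ (Theorems 1, 3) |
| Almost surely | $\sum\delta_t/\log t=\infty$ (Theorems 1, 2) | $\sum\delta_t/\log t=\infty$ (Theorems 1, 2) |

Table 1: Necessary and sufficient conditions for one schedule to attain the rate $\delta_t$ for all $\lambda^\star$. Necessity holds even when the teacher's accuracy is known. Sufficiency does not require it to be known.

For example, $1/t$ is attainable in all four cases, whereas $1/(t\log(t+1))$ is attainable only in the upper left one.

## 3. Related Work

The random walk of Oommen (1997) remembers nothing but its estimate, and requires an Informative environment. The schemes that we know of for Deceptive environments all represent the nature of the environment internally. CPL–ATS (Raghunath et al., 1997) fixes its verdict after one epoch. Zhang et al. (2017) move between two mirror-image search trees. Glimsdal and Granmo (2019) maintain a posterior distribution over both $\lambda^\star$ and $p$. Memory does buy speed, since unrestricted searches can converge exponentially fast (Burnashev & Zigangirov, 1974). Our concern is what can be done without it.

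With $a_t>0$ and $b_t=0$, recursion (1) is the Robbins–Monro procedure. When the mean response jumps at the root and its orientation is known, that procedure can reach errors of order $1/t$ (Lim, 2011). The sufficiency half of Theorem 4 is a variant of this fact, which we prove in order to complete Table 1.

Our construction draws on several older ideas. Gains of alternating sign were used against an unknown control direction by Nussbaum (1983), whose gain is driven by an internal state. Predetermined oscillations serve that purpose in extremum seeking (Scheinker & Krstić, 2013), where a Lyapunov function is measured. Shugart and Altschuler (2025) obtain net progress from paired positive and negative steps in smooth min-max problems. Paired estimates go back to Kiefer and Wolfowitz (1952), widening sweeps are standard in line search (Baeza-Yates et al., 1988), and Cover (1969) showed that a clock can compensate for a small memory.

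As far as we know, neither a rule of the form (1) that learns from both environments nor the criterion $\sum\delta_t/\log t=\infty$ has appeared before. Theorem 6 shows that no such rule exists in the usual linear model of stochastic approximation.

## 4. Point Location with Predetermined Steps

We call our scheme PL–PS. It presents two nearby estimates, obeys one response and disobeys the other. On average the two moves cancel unless $\lambda^\star$ lies between the estimates. Repeating the pair therefore acts like a short conveyor belt, located relative to $\lambda^\star$, which runs one way under a teacher and the other way under a liar.

Now run a second conveyor in the opposite direction, slightly to the right of the first. Under a teacher, the first carries the robot to its right end, and the second brings it back. Under a liar, the first carries the robot to its left end, which the second cannot reach. *In both cases the robot finishes near the left end.* We call this combination a broom.

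### 4.1 Notations and Definitions

We describe the scheme through a *base point* $z_t$. The estimate is $x_t=z_t+o_t$ and the update is $z_{t+1}=z_t+a_tY_t+w_t$, where the offsets $o_t$ and shifts $w_t$ are predetermined. This is a schedule with $b_t=w_t+o_{t+1}-o_t$, so $z_t$ need not be stored.

The procedures in Figure 1 use a *scale* $h>0$, a *gain* $G\ge1$ and an integer $n\ge16G$. We write $a=Gh/n$ and measure position by $u=(z-\lambda^\star)/h$. Every interval $[c,d]$ used in this paper has length 25 or 30.

```
Procedure Conveyor([c,d], κ)               /* κ is +1 or -1 */
   Repeat n times
      Present z - d·h;  receive Y;  z := z + κ·a·Y
      Present z - c·h;  receive Y;  z := z - κ·a·Y

Procedure Broom([c,d])
   Conveyor([c,d], +1);  Conveyor([c+5,d+5], -1)

Procedure RightwardRound
   z := z + 5h;  Broom([16,41]);  Broom([0,25])
```
Figure 1: The procedures of PL–PS. A *leftward round* subtracts $5h$ instead, and replaces the interval $[c,d]$ of each of the four conveyors by $[-d,-c]$.

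The shift brings a distant robot toward $\lambda^\star$. The broom on $[0,25]$ holds it once it arrives. The broom on $[16,41]$ repairs the damage done when the environment changes sides.

### 4.2 Construction of the Schedule

Fix a rate with $\sum\delta_t/\log t=\infty$. For $k\ge1$ let
$$\tau_k=\lceil k\log(k+1)\rceil,\qquad e_k=\min(\delta_{\tau_k},1/k),\qquad S_k=1+e_1+\dots+e_k .$$
Round $k$ uses
$$h_k=e_k/S_k,\qquad G_k=S_k^{1/(4\beta)},\qquad n_k=\lceil128\,G_k^2\log(k+1)\rceil .$$
It ends at step $T_k=8(n_1+\dots+n_k)$ and moves $z$ by at most $(8G_k+5)h_k$.

Consecutive rounds are grouped into *epochs*. Odd epochs consist of rightward rounds and even epochs of leftward rounds. Epoch $\ell$ ends as soon as
$$\sum_{k\text{ in epoch }\ell}h_k\ \ge\ \ell+\sum_{k\text{ before epoch }\ell}(8G_k+5)h_k. \tag{3}$$
None of these choices depends on the responses. Every epoch is finite by part (a) of the next lemma.

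**Lemma 1.** *The parameters have the following properties.*

*(a) The sequence $h_k$ is non-increasing, $h_k/h_{k+1}\to1$, and $\sum h_k=\infty$.*

*(b) $G_k\to\infty$, $G_kh_k^\alpha\to0$ for every $\alpha>0$, and $n_k=o(\log^2k)$.*

*(c) $h_k/\delta_{T_k}\to0$.*

*Proof.* Since $\tau_{k+1}-\tau_k=O(\log\tau_k)$, the sum of $\delta_t/\log t$ over $\tau_k\le t<\tau_{k+1}$ is $O(\delta_{\tau_k})$. Hence $\sum\delta_{\tau_k}=\infty$. Either $e_k=\delta_{\tau_k}$ for all large $k$, or $e_k=1/k$ infinitely often. In the latter case monotonicity gives $\sum_{k/2<i\le k}e_i\ge1/2$ infinitely often. In both cases $S_k\to\infty$.

Now $\sum_{k<i\le l}h_i\ge1-S_k/S_l$, so $\sum h_k=\infty$. We also have $1\le\delta_{\tau_k}/\delta_{\tau_{k+1}}\le(\tau_{k+1}/\tau_k)^\beta\to1$ and $1\le S_{k+1}/S_k\to1$, which give the rest of (a).

Part (b) follows from $S_k\to\infty$, $S_k\le2+\log k$ and $h_k\le1/k$.

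Finally, $T_k\le8kn_k\le CG_k^2\tau_k$ for a constant $C\ge1$. Thus $\delta_{T_k}\ge(CG_k^2)^{-\beta}e_k=C^{-\beta}S_k^{1/2}h_k$, which proves (c). □

## 5. Convergence in Informative and Deceptive Environments

Throughout this section the environment is admissible. Lemma 2 bounds the noise in a conveyor. Lemmas 3 to 5 are deterministic, and describe a conveyor, a broom and a round when the noise is small. Theorem 1 joins the rounds together.

Let $u_j$ be the position after $j$ pairs of steps of a conveyor, so that $|u_{j+1}-u_j|\le2G/n\le1/8$. Let $x',x''$ be the two estimates of the next pair. They satisfy $0<x''-x'\le31h$. Let $\xi',\xi''$ be the two responses minus their conditional means. If $\sigma_t$ has the same value $\sigma$ at both steps, then (2) gives
$$u_{j+1}-u_j=v_j+\frac{\kappa\sigma G}{n}\bigl(g(x')-g(x'')\bigr)+\frac{\kappa G}{n}(\xi'-\xi''),$$
where
$$v_j=\frac{2\kappa\sigma sG}{n}\,\mathbf 1[x'<\lambda^\star\le x''].$$
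If the sign changes within the pair, set $v_j=0$. The indicator equals 1 when $u_j\in[c+1,d-1]$, and equals 0 when $u_j\notin[c-1,d+1]$.

Put $W_j=u_j-u_0-\sum_{i<j}v_i$. The conveyor is *quiet* if $|W_j|\le1/2$ for all $j\le n$. In that case
$$\bigl|u_j-u_i-(v_i+\dots+v_{j-1})\bigr|\le1\qquad(0\le i\le j\le n). \tag{4}$$

**Lemma 2.** *Suppose that $GL(31h)^\alpha\le1/8$ and that $\sigma_t$ can change at most once during the conveyor. Then it is quiet with probability at least $1-2\exp(-n/(64G^2))$.*

*Proof.* The terms involving $g$ contribute at most $1/8$ to $|W_j|$. The conditional means in a pair containing a change contribute at most $2G/n\le1/8$. The rest is a martingale with $2n$ increments, each confined, given the past, to an interval of length $2G/n$.

For a martingale $M$ starting at zero with $N$ increments of conditional range at most $r$, the maximal form of Hoeffding's (1963) inequality states that $\Pr(\max|M|\ge y)\le2\exp(-2y^2/(Nr^2))$. Take $y=1/4$. □

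In Lemmas 3 to 5 we assume that all conveyors are quiet and that $2G|s|\ge30$. A procedure is *steady* if $\sigma_t$ has a constant value $\sigma$ throughout it.

**Lemma 3.** *A conveyor on $[c,d]$ satisfies the following.*

*(a) $\min(u_0-1,\,c-3)\le u_j\le\max(u_0+1,\,d+3)$ for all $j$.*

*(b) If $u_0\notin[c-2,d+2]$, then $|u_j-u_0|\le1$ for all $j$.*

*(c) Suppose it is steady. If $\kappa\sigma s<0$ and $u_0\le d-2$, then $u_n\le c+2$. If $\kappa\sigma s>0$ and $u_0\ge c+2$, then $u_n\ge d-2$.*

*Proof.* (a) If $u_i>d+1$ for all $i<j$, then the corresponding $v_i$ vanish, and (4) gives $u_j\le u_0+1$. Otherwise let $i<j$ be the last index with $u_i\le d+1$. Then $u_{i+1}\le d+2$ and $v_{i+1}=\dots=v_{j-1}=0$, so $u_j\le d+3$. The lower bound is symmetric.

(b) If $v_0=\dots=v_{j-1}=0$, then $|u_j-u_0|\le1$. Hence $u_j\notin[c-1,d+1]$ and $v_j=0$. The claim follows by induction.

(c) In the first case every $v_j\le0$, so $u_j\le d-1$ throughout. If some $u_j<c+1$, then (4) gives $u_n\le c+2$. Otherwise every $v_j$ equals $-2|s|G/n$, and $u_n\le d-2-30+1<c$. The second case is symmetric. □

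**Lemma 4.** *Let a broom on $[c,d]$ start at $u$ and end at $u'$.*

*(a) After every pair of steps, the position lies between $\min(u-2,\,c-4)$ and $\max(u+2,\,d+8)$.*

*(b) If $u<c-2$, then $u'\le u+2$.*

*(c) If the broom is steady and $u\le d-2$, then $u'\le c+7$.*

*Proof.* For (a) and (b), apply the corresponding part of Lemma 3 twice.

For (c), suppose first that $\sigma s>0$. The first conveyor ends at or below $d+3=(d+5)-2$. By Lemma 3(c), the second ends at or below $c+7$.

If $\sigma s<0$, the first conveyor ends at or below $c+2<(c+5)-2$. By Lemma 3(b), the second ends at or below $c+3$. □

**Lemma 5.** *Let a rightward round start at $u$ and end at $u'$.*

*(a) $u'\ge\min(u+1,-4)$.*

*(b) If $u\le8$, then $u'\le33$.*

*(c) If the round is steady and $u\le34$, then $u'\le7$.*

*(d) If $|u|\le34$, every estimate in the round is within $100h$ of $\lambda^\star$.*

*The same statements hold for a leftward round with $-u,-u'$ in place of $u,u'$.*

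*Proof.* The shift adds 5, and we then apply Lemma 4.

(a) The first broom ends at or above $\min(u+3,12)$. The second therefore ends at or above $\min(u+1,-4)$.

(b) The first broom starts at or below $13<16-2$, so it ends at or below 15. The second ends at or below 33.

(c) The first broom starts at or below $39=41-2$, so it ends at or below $23=25-2$. The second ends at or below 7.

(d) The position stays in $[-52,52]$, and the offsets have size at most $46h$.

Lemma 3 is invariant under reflection, and Lemma 4 covers both signs of $\sigma s$. The reflected argument therefore applies to leftward rounds. □

**Theorem 1.** *Let $\delta_t$ be a rate with $\sum\delta_t/\log t=\infty$. In every admissible environment, for every $\lambda^\star\in\mathbb R$ and every starting point, PL–PS satisfies*
$$|x_t-\lambda^\star|/\delta_t\to0\quad\text{almost surely.}$$

*Proof.* By Lemma 1, the following hold for all large $k$:

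- $2G_k|s|\ge30$ and $G_kL(31h_k)^\alpha\le1/8$;
- $1\le h_k/h_{k+1}\le34/33$;
- rounds $k$ and $k+1$ together contain at most one change of sign, since they start no earlier than step $k$ and last $o(\log^2k)$ steps.

By Lemma 2, such a round contains a conveyor that is not quiet with probability at most $8(k+1)^{-2}$. By the Borel–Cantelli lemma, almost surely all conveyors are eventually quiet. We consider only epochs beyond this point, with index $\ell\ge|z_1-\lambda^\star|$.

Passing from one scale to the next multiplies $u$ by a factor in $[1,34/33]$. Bounds of size 4, 7 and 33 thus become bounds of size at most 5, 8 and 34. We establish three facts about a rightward epoch. Their reflections hold for leftward epochs.

(i) *The next epoch starts with $u\ge-5$.* Let $U_k$ be $z-\lambda^\star$ at the start of round $k$, and let $k_0$ be the first round of the epoch. Lemma 5(a) gives $U_{k+1}\ge\min(U_k+h_k,-4h_k)$. Since $5h_k\ge4h_{k-1}$, induction yields
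$$U_{k+1}\ge\min(U_{k_0}+h_{k_0}+\dots+h_k,\,-4h_k).$$
At the end of the epoch, the first term in the minimum is non-negative by (3).

(ii) *If the epoch starts with $u\le8$, then each of its rounds starts with $u\le34$, and so does the next epoch.* A steady round takes $u\le34$ to $u\le8$, by Lemma 5(c). An unsteady round either opens the epoch or follows a steady one. By induction it starts with $u\le8$, and by Lemma 5(b) it leads to $u\le34$.

(iii) *If the epoch starts with $u\ge-34$, then so does each of its rounds.* This follows from Lemma 5(a).

By (i) and its reflection, every sufficiently late epoch meets the hypothesis of (ii) or its reflection, according to its direction. The conclusion of (ii) then supplies the hypothesis of (iii) for the following epoch, which has the opposite direction. Hence all sufficiently late rounds start with $|u|\le34$.

For $t$ in such a round $k$, Lemma 5(d) gives $|\Delta_t|/\delta_t\le100h_k/\delta_{T_k}$. This tends to zero by Lemma 1(c). □

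## 6. Optimal Rates and the Price of Deception

We now consider arbitrary schedules in stationary environments, and put $\rho=\min(p,1-p)$. Lemma 6 says that an accurate schedule takes short steps. Lemma 7 says that its motion away from the target must not die out. Theorems 2 to 4 determine when these demands are compatible. Theorems 5 and 6 identify two features without which learning from both environments is impossible.

The *free walk of mean $\mu$* is $Z_t=\sum_{i<t}(a_iY_i+b_i)$, where the $Y_i=\pm1$ are independent with mean $\mu$. While the mechanism stays on one side of $\lambda^\star$, it moves like the free walk of mean $s$ or $-s$.

**Lemma 6.** *If a schedule attains $\delta_t$ in probability in $E(\lambda^\star,p)$, then $|a_t|+|b_t|\le C\delta_t$ for some constant $C$.*

*Proof.* Choose $K$ with $\Pr(|\Delta_t|>K\delta_t)<\rho/2$ for all $t$. The move at step $t$ has length $|a_t|+|b_t|$ with probability at least $\rho$. With positive probability this happens while $|\Delta_t|$ and $|\Delta_{t+1}|$ are both at most $K\delta_t$. Take $C=2K$. □

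**Lemma 7.** *Suppose the free walks of means $s$ and $-s$ both converge almost surely, and let $\lambda'\ne\lambda^\star$. Then $x_t$ cannot converge in probability to the target in both $E(\lambda^\star,p)$ and $E(\lambda',p)$.*

*Proof.* Put $r=|\lambda'-\lambda^\star|/3$ and assume convergence in $E(\lambda',p)$. For large $T$, some string of responses gives $|x_T-\lambda'|<r$. Also, for large $T$, both free walks satisfy $\sup_{t\ge T}|Z_t-Z_T|<r$ with probability at least $1/2$.

That string has positive probability in $E(\lambda^\star,p)$ as well. Given the string, the mechanism stays within $2r$ of $\lambda'$ forever with probability at least $1/2$. So it does not converge in probability to $\lambda^\star$. □

We divide time into blocks short enough that no pattern of responses is too rare. Let
$$\nu(t)=1+\Bigl\lfloor\frac{\log t}{2\log(1/\rho)}\Bigr\rfloor,\qquad\text{so that}\qquad\rho^{\nu(t)}\ge\rho\,t^{-1/2}.$$
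Set $t_1=1$ and $t_{k+1}=t_k+\nu(t_k)$. *Block $k$* consists of the steps $t_k\le t<t_{k+1}$. If $\sum\delta_t/\log t<\infty$, then
$$\delta_t=O\Bigl(\frac{\log t}{t}\Bigr)\qquad\text{and}\qquad\sum_k\delta_{t_k}<\infty. \tag{5}$$
The first claim follows from monotonicity by summing the series over $[t/2,t]$. The second holds because $\delta_{t_{k+1}}$ is at most the average of $\delta_t$ over block $k$.

**Theorem 2.** *Suppose a schedule attains the rate $\delta_t$ almost surely in $E(\lambda^\star,p)$, and converges in probability to $\lambda'$ in $E(\lambda',p)$ for some $\lambda'\ne\lambda^\star$. Then $\sum\delta_t/\log t=\infty$.*

*Proof.* Suppose that the series converges, so that (5) holds. Choose $K$ such that, with positive probability, $|\Delta_t|\le K\delta_t$ for all $t$. Let $D_k$ be the maximum of $|x_t-x_{t_k}|$ over $t_k\le t\le t_{k+1}$ and over all strings of responses in block $k$. By (1), this is a deterministic number. Call the block *wide* if $D_k>2K\delta_{t_k}$.

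Whatever the past, a wide block receives its extremal string with probability at least $\rho\,t_k^{-1/2}$. That string forces a violation of $|\Delta_t|\le K\delta_t$. Hence $\prod_{\text{wide}}(1-\rho\,t_k^{-1/2})>0$, and so $\sum_{\text{wide}}t_k^{-1/2}<\infty$.

By Lemma 6 and (5), $D_k\le C\nu(t_k)\delta_{t_k}=O(t_k^{-1/2})$. Thus $D_k$ is summable over the wide blocks. By (5), it is summable over the others too. The series $\sum(a_tY_t+b_t)$ therefore converges for every sequence of responses, which contradicts Lemma 7. □

A rate in probability tolerates occasional escapes from the target, provided that the mechanism soon returns. The next proof shows that the motion which brings it back in one environment prolongs its escapes in the dual.

**Theorem 3.** *Suppose a schedule attains the rate $\delta_t$ in probability in both $E(\lambda^\star,p)$ and its dual, and converges in probability to $\lambda'$ in $E(\lambda',p)$ for some $\lambda'\ne\lambda^\star$. Then $\sum\delta_t/\log t=\infty$.*

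*Proof.* Suppose again that (5) holds. Fix $\mu\in\{s,-s\}$ and let $Z$ be the free walk of mean $\mu$. By Lemma 7, it suffices to show that $Z$ converges almost surely.

Choose $K$ so that $\Pr(|\Delta_t|\le K\delta_t)\ge1/2$ for all $t$ in both environments. In one of them, responses to the right of $\lambda^\star$ have mean $\mu$. We work in that one first. Fix a horizon $T$. For each $i$ with $i+\nu(i)\le T$, define
$$A_i=\{|\Delta_i|\le K\delta_i,\ \text{and }\Delta_t>K\delta_t\text{ for }i+\nu(i)\le t\le T\},$$
$$B_i=\{Z_t-Z_i>2K\delta_i\text{ for }i+\nu(i)\le t\le T\}.$$

Take any history with $|\Delta_i|\le K\delta_i$, and any string $Y_i,\dots,Y_{T-1}$ that realizes $B_i$. Following this history, the string realizes $A_i$. Its first $\nu(i)$ responses each have conditional probability at least $\rho$. The others are given to the right of $\lambda^\star$, so they have the same probabilities as in the free walk. Therefore $\Pr(A_i)\ge\frac12\rho^{\nu(i)}\Pr(B_i)$.

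If $A_i$ and $A_j$ both occur and $i<j$, then $j<i+\nu(i)$. Since $\nu$ is non-decreasing, $\sum_i\mathbf 1_{A_i}/\nu(i)\le1$. Taking expectations gives
$$\sum_i\frac{\rho^{\nu(i)}}{\nu(i)}\Pr(B_i)\le2. \tag{6}$$

We use (6) to bound the rise of $Z$. Let $M_k=\min\{Z_t:t_k\le t\le T\}$. Suppose $t_{k+2}\le T$ and $M_{k+1}-M_k>2K\delta_{t_k}$. Then $M_k=Z_i$ for some $i$ in block $k$. Since $t_{k+1}\le i+\nu(i)\le t_{k+2}$, the event $B_i$ occurs. Moreover, Lemma 6 gives $M_{k+1}-M_k\le Z_{t_{k+1}}-Z_i\le C\nu(i)\delta_i$. So whenever $t_{k+2}\le T$,
$$M_{k+1}-M_k\le2K\delta_{t_k}+C\sum_{i\text{ in block }k}\nu(i)\delta_i\mathbf 1_{B_i}. \tag{7}$$

Let $l$ be the largest index with $t_{l+1}\le T$. Then $Z_T-M_l\le C(\nu(t_l)+\nu(t_{l+1}))\delta_{t_l}$, which tends to zero as $T\to\infty$. Fix $m$ and sum (7) over $m\le k<l$. Using $M_m\le Z_{t_m}$ and (6), we obtain
$$\limsup_{T\to\infty}\mathbb EZ_T\le\mathbb EZ_{t_m}+r_m,$$
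where
$$r_m=2K\sum_{k\ge m}\delta_{t_k}+2C\sup_{i\ge t_m}\nu(i)^2\delta_i\,\rho^{-\nu(i)} .$$
By (5), the expression under the supremum is $O(i^{-1/2}\log^3i)$, and $r_m\to0$.

In the other environment, responses to the *left* of $\lambda^\star$ have mean $\mu$. The reflected argument there gives $\liminf_T\mathbb EZ_T\ge\mathbb EZ_{t_m}-r_m$. Hence $\mathbb EZ_T$ has a finite limit. Also $\sum a_t^2<\infty$ by Lemma 6 and (5), so the centered sums $Z_T-\mathbb EZ_T$ converge almost surely. □

**Theorem 4.** *Let $p>0.5$. Some schedule attains the rate $\delta_t$ in probability in $E(\lambda^\star,p)$ for all $\lambda^\star$ if and only if $\sum\delta_t=\infty$. In that case $a_t=\delta_t$, $b_t=0$ is such a schedule.*

*Proof.* Necessity follows from Lemmas 6 and 7.

For sufficiency, let $\zeta_t=-Y_t\operatorname{sgn}(\Delta_t)$. These are independent signs of mean $s>0$. Call $t$ a *visit* if $|\Delta_t|\le\delta_t$. At any other time, $|\Delta_{t+1}|=|\Delta_t|-\delta_t\zeta_t$. By Chebyshev's inequality, $\sum_{t\le T}\delta_t\zeta_t\to\infty$ in probability. There are therefore infinitely many visits almost surely.

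If $|\Delta_T|>K\delta_T$ and $t$ is the last visit before $T$, then $\sum_{t<i<T}\delta_i\zeta_i<2\delta_t-K\delta_T$. For $0\le\theta\le s$ we have $\mathbb Ee^{-\theta\zeta_i}\le e^{-\theta s+\theta^2/2}\le e^{-\theta s/2}$. Taking $\theta=s\delta_i/\delta_t$ and applying Markov's inequality bounds the probability of that event by
$$\exp\Bigl(2-sK\frac{\delta_T}{\delta_t}-\frac{s^2}{2}\sum_{t<i<T}\frac{\delta_i}{\delta_t}\Bigr).$$

Now $\delta_i/\delta_t\ge2^{-\beta}$ for $t\le i\le2t$. The bounds with $T/2\le t<T$ thus sum to $O(\exp(-2^{-\beta}sK))$, uniformly in $T$. Those with $t'\le t<T/2$ sum to at most $\sum_{t\ge t'}\exp(2-2^{-\beta-1}s^2t)$. For fixed $t'$, the probability of no visit in $[t',T)$ tends to zero. Letting $T\to\infty$ and then $t'\to\infty$ gives
$$\limsup_{T\to\infty}\Pr(|\Delta_T|>K\delta_T)=O(\exp(-2^{-\beta}sK)),$$
which proves the claim. □

PL–PS uses both negative gains and moves that ignore the response. Negative gains alone do not suffice.

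**Theorem 5.** *Let $b_t=0$ for all $t$, and let the $a_t$ be arbitrary. For every $T$, we have $\Pr(|\Delta_T|\ge|\Delta_1|)\ge1/2$ in $E(\lambda^\star,p)$ or in its dual.*

*Proof.* With $\zeta_t$ as above, $|\Delta_{t+1}|\ge\operatorname{sgn}(\Delta_t)\Delta_{t+1}=|\Delta_t|-a_t\zeta_t$. Hence $|\Delta_T|\ge|\Delta_1|-\sum_{t<T}a_t\zeta_t$. Passing to the dual replaces the law of this sum by that of its negative. In one of the two environments, the sum is therefore non-positive with probability at least $1/2$. □

The scheme also exploits the jump of the mean response at $\lambda^\star$, which comes from the accuracy staying fixed as the target is approached. For linear responses the answer to our question is negative.

**Theorem 6.** *Let $m>0$ and replace the binary responses by $Y_t=\pm m\Delta_t+\xi_t$, where the sign is fixed and the $\xi_t$ are independent standard normal variables. No schedule converges in probability to $\lambda^\star$ for both signs and all $\lambda^\star$.*

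*Proof.* Some $a_t$ must be non-zero, since otherwise $x_t$ does not depend on $\lambda^\star$. Under either sign $x_t$ is normal, and its variance obeys $V^\pm_{t+1}=(1\pm ma_t)^2V_t^\pm+a_t^2$. Put $Q_t=(V_t^+V_t^-)^{1/2}$. The Cauchy–Schwarz inequality gives
$$Q_{t+1}\ge|1-m^2a_t^2|\,Q_t+a_t^2\ge\min(Q_t,m^{-2}).$$
After the first non-zero gain, $Q_t$ is bounded away from zero. The two variances cannot both tend to zero. □

## 7. Implementation and Evaluation with a Finite Budget

CPL–ATS is designed to locate $\lambda^\star\in[0,1)$ with a prescribed accuracy and confidence. We now give a schedule for that task and evaluate its cost analytically. A schedule of $T$ steps is *$(\varepsilon,\eta)$-accurate for $p$* if $\Pr(|x_{T+1}-\lambda^\star|\le\varepsilon)\ge1-\eta$ in $E(\lambda^\star,p)$ for every $\lambda^\star\in[0,1)$. We assume $0<\varepsilon<1/36$ and $0<\eta<1/2$.

### 7.1 Implementation

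Given $0<\gamma<1$, set
$$G=15/\gamma,\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad n=\lceil64G^2\log(4J/\eta)\rceil .$$

```
Algorithm Finite PL–PS
   z := 1/2;  h := 1/28
   Repeat J times
      z := z + 14h;  Broom([0,30]);  h := h/2
   Return z
```
Figure 2: A schedule of $4nJ$ steps for a target in $[0,1)$.

### 7.2 Evaluation

**Theorem 7.** *(a) The schedule of Figure 2 is $(\varepsilon,\eta)$-accurate for every $p$ with $|2p-1|\ge\gamma$.*

*(b) Fix any one $p$, let $\eta<\rho$, and put $N=\lceil\log_9(1/(36\varepsilon))\rceil$. Every schedule that is $(\varepsilon,\eta)$-accurate for $p$ has*
$$T\ge\frac{N\log(N/(2\eta))}{\log(1/\rho)} .$$

*Proof.* (a) By Lemma 2, all $2J$ conveyors are quiet with probability at least $1-\eta$. Assume that they are. Initially $|u|\le14$. The shift gives $u\in[0,28]$, and Lemma 4 then gives $u\in[-4,7]$. Halving $h$ restores $|u|\le14$. The final error is at most $2^{-J-1}<\varepsilon$.

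(b) Let $R_t=\sum_{i=t}^T|a_i|$ and $y_t=x_t+\sum_{i=t}^Tb_i$, so that $|x_{T+1}-y_t|\le R_t$. The output must be able to come within $\varepsilon$ of every point of $[0,1)$. Hence $R_1\ge1/2-\varepsilon>1/4$.

Call $[t,t')$ a *stage* if $R_t>3\varepsilon$ and $R_{t'}\le R_t/3$. Whatever the past, one of the two strings that push $y$ as far as possible in one direction during the stage gives
$$|y_{t'}-\lambda^\star|\ge R_t-R_{t'}>R_{t'}+\varepsilon .$$
This string forces failure, and has conditional probability at least $\rho^{t'-t}$. Since $\eta<\rho$, no stage consists of a single step.

If $R_t>9\varepsilon$, let $t'$ be the first time with $R_{t'}\le R_t/3$. Then $R_{t'-1}>R_t/3>3\varepsilon$. As $[t'-1,t')$ is not a stage, $R_{t'}>R_t/9$. Starting from $t=1$, we thus obtain $N$ consecutive stages. Their lengths $m_1,\dots,m_N$ satisfy $1-\eta\le\prod_j(1-\rho^{m_j})$. By convexity,
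$$N\rho^{T/N}\le\sum_j\rho^{m_j}\le-\log(1-\eta)\le2\eta,$$
and the bound follows. □

For fixed $p$ and $\eta<\rho$, the optimal number of predetermined steps as $\varepsilon\to0$ is therefore
$$\Theta\Bigl(\log\frac1\varepsilon\cdot\log\frac{\log(1/\varepsilon)}{\eta}\Bigr),$$
whether or not the dual environment must also be handled.

## 8. Conclusions

A mechanism can learn from both a stochastic teacher and a stochastic compulsive liar without deciding which it is facing. One sequence of steps, fixed in advance, finds every target on the real line, even when the environment keeps changing sides. Among such sequences, the possibility of deception leaves the attainable almost sure rates unchanged, and alters the cost of a finite search by at most a constant factor. For rates in probability it costs exactly the logarithm shown in Table 1.

These results are theoretical. The constants are large, and we have not compared PL–PS experimentally with schemes that use memory. The lower bounds concern deterministic schedules, and those of Section 6 measure the error at the point presented to the environment. We leave open whether a randomized schedule can avoid the logarithm in Theorem 3.
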